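\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathcal W}
\newcommand{\N}{\mathcal N}
\newcommand{\Ha}{\mathcal H^2}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\Cond}{Cond}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\begin{document}
\begin{frontmatter}
\title{Willmore regularization in three-dimensional topology design:
a sharp bound on the stiffness of collapsed cavities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study what a bound on the Willmore energy controls in three-dimensional
topology design. For any sequence of closed surfaces in a bounded region with
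bounded Willmore energy, we prove that the conductance per unit area through the
limit surface is bounded almost everywhere by a square integrable function, whose
squared norm is at most a constant times the Willmore energy lost in the limit.
Nothing is assumed about the genus, the multiplicity or the regularity of the
limit. We apply this to a homogeneous isotropic elastic body with a Lipschitz,
possibly non-convex, friction potential. If interior cavities of bounded Willmore
energy collapse onto a smooth closed surface, the limiting hemivariational
inequality contains an interface term dominated by springs of square integrable
stiffness. Conversely, every square integrable spring density is produced by
catenoidal necks, and its least additional Willmore cost is comparable to its
squared norm. Consequently, limits of designs obey the usual traction-free model
under any Willmore bound below $8\pi$, and need not do so under any bound above
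$8\pi$. For suitable tracking costs, the design problem penalized by Willmore
energy and area has no solution.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Topology design of elastic structures needs a geometric regularization, because
minimizing sequences tend to develop microstructure. For bodies in frictional
contact governed by a hemivariational inequality, Tan, Feng and Zhu \cite{TFZ}
introduced three phase field methods. Their second method, which builds on work of
Plotnikov and Soko\l owski \cite{PS}, adds to the cost a diffuse approximation
\cite{BP,RS} of
\begin{equation}\label{reg}
 \W(\Sigma)+\gamma\Ha(\Sigma),\qquad \W(\Sigma)=\frac14\int_\Sigma|H|^2 .
\end{equation}
Here $\Sigma$ is the free boundary, $H$ is its mean curvature vector and $\W$ is
the Willmore energy. They test the method in the plane and propose it for other
design problems. This raises a basic question: does a bound on \eqref{reg} force a
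limit of designs to behave mechanically like a design?

In the plane, the corresponding bound limits the number of holes, and Chambolle's
stability theorem \cite{Cha} applies. In space, \eqref{reg} does not limit the
genus. The results on curvature regularization of elastic bodies that we know of
control the full second fundamental form \cite{BKRS,FKZ}, or use the mean
curvature under a restriction on the topology \cite[Remark 2.4]{FKZ}. When the
genus is free, a thin cavity may be crossed by many small bridges of material.
This is a Neumann sieve \cite{Mur}. For scalar problems without a curvature bound,
Dal Maso, Franzina and Zucco \cite{DFZ} showed that every capacitary measure
arises as the transmission coefficient of a sieve, including the one that
describes perfect bonding.

We show that a Willmore bound permits sieves and limits their strength in a sharp
way. The results are the following.
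\begin{itemize}
\item For any sequence of closed surfaces in a bounded region with bounded
Willmore energy, the conductance density of the limit satisfies $\kappa\le Cm$
almost everywhere, where $m^2$ is the density of the lost part of $\int|H|^2$
(Theorem~\ref{T1}). The limit may be singular and of any multiplicity.
\item Let interior cavities of bounded Willmore energy in a homogeneous isotropic
body collapse onto a smooth closed surface $M$. Then the limiting contact problem
has an interface energy at most $C\int_M m|[u]|^2$ (Theorem~\ref{T2}). The
friction potential is only assumed to be Lipschitz.
\item In the same setting, each spring density $0\le k\in L^2(M)$ is attained, and
the least Willmore energy needed exceeds $2\W(M)$ by an amount comparable to
$\int_Mk^2$ (Theorem~\ref{T3}).
\item The usual traction-free model is preserved under limits if
$\W\le\Lambda<8\pi$, and is not preserved if $\Lambda>8\pi$. Suitable tracking
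costs then admit no optimal design (Proposition~\ref{P} and Theorem~\ref{T4}).
\end{itemize}

The main difficulty lies in Theorem~\ref{T1}. Near a plane of higher multiplicity,
the Lipschitz approximation theorems for varifolds bound the \emph{measure} of the
non-graphical set; see \cite{Bra,BMW}. A sieve is governed by its
\emph{capacity}, and no description of the possible necks is available. We cover
the surface by its upper envelope of cones of slope $s$. After averaging over $s$,
an area formula bounds the negative part of the mean curvature of the envelope in
terms of $\int|H|^2$. Over a hole the envelope has slope exactly $s$. A gradient
potential estimate then forces a Newtonian potential to be large there, which
bounds the capacity of the holes.

Several ingredients have well-known sources. The use of upper height functions of
varifolds follows Sch\"atzle \cite{Sch}. The contact argument is of
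Alexandrov--Bakelman--Pucci type. The potential estimate is due to Mingione and
Kuusi \cite{Min,KM}. Sheets joined by catenoids appear in Brakke's example
\cite[\S6.1]{Bra} and in \cite{KMc,Woj}. The tracking cost in Section~\ref{S6} is
modelled on the examples of Buttazzo and Dal Maso \cite{BD}.

Section~\ref{S2} sets up the model and collects facts on surfaces of bounded
Willmore energy. Section~\ref{S3} proves the conductance bound.
Section~\ref{S4} derives the limiting contact problem, and Section~\ref{S5}
constructs spring interfaces. Section~\ref{S6} treats the design problem, and
Section~\ref{S7} concludes. The appendix deals with energies below $8\pi$.

\section{Modelling curvature-regularized design in frictional contact}\label{S2}

\subsection{The state problem}

Let $D\subset\R^3$ be a bounded Lipschitz domain, and fix a nonempty open set
$D_0\Subset D$. Let $\Gamma_D,\Gamma_N,\Gamma_C$ be disjoint relatively open parts
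of $\partial D$, with $\Gamma_D\neq\emptyset$. A \emph{cavity} is a nonempty smooth
open set $\omega\Subset D_0$, not necessarily connected. It defines the design
$\Omega=D\setminus\overline\omega$. More generally, for any open $\Omega$ with
$D\setminus\overline{D_0}\subset\Omega\subset D$, set
\begin{gather*}
 V(\Omega)=\{v\in H^1_{\rm loc}(\Omega;\R^3):\ \eps(v)\in L^2(\Omega),\
 v=0\text{ on }\Gamma_D,\ v_\nu=0\text{ on }\Gamma_C\},\\
 a_\Omega(u,v)=\int_\Omega\mathbb C\eps(u):\eps(v).
\end{gather*}
Here $\eps(v)$ is the symmetric gradient, and $\mathbb C$ is a constant, isotropic
and positive definite elasticity tensor. The subscripts $\nu$ and $\tau$ denote
normal and tangential components. The traces exist by Korn's inequality near
$\partial D$.

Let $g_N\in L^2(\Gamma_N;\R^3)$. Let the friction potential $j:\R^3\to\R$ be
Lipschitz, and let $j^0$ be its Clarke directional derivative. This includes the
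slip-weakening law of \cite{TFZ}. A \emph{state} of $\Omega$ is a field
$u\in V(\Omega)$ such that
\begin{equation}\label{hvi}
 a_\Omega(u,v)+\int_{\Gamma_C}j^0(u_\tau;v_\tau)\ge\int_{\Gamma_N}g_N\cdot v
 \qquad\forall\,v\in V(\Omega).
\end{equation}
We impose no smallness condition, so states need not be unique. If $\Omega$ is
connected and Lipschitz, minimizing the potential energy yields a state.

For measurable $u:D\to\R^3$, put $F_\Omega(u)=a_\Omega(u,u)$ if
$u|_\Omega\in V(\Omega)$, and $F_\Omega(u)=+\infty$ otherwise. All $\Gamma$-limits
are taken with respect to convergence in measure on $D$. Every sequence
$F_{\Omega_n}$ has a $\Gamma$-convergent subsequence, and the limit is a lower
semicontinuous nonnegative quadratic form \cite[Theorems 8.5 and 11.10]{DM}.

\subsection{Surfaces of bounded Willmore energy}\label{S22}

We write $B_r(x)$ for closed balls in $\R^3$ and $\Delta_r(\xi)$ for open discs in
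$\R^2$, and omit the centre when it is the origin. Mean values are denoted by
$\avg$. Constants $C,c>0$ are universal unless stated otherwise. For a function
$g$ of two variables, let
\[
 \N g=\dv T(\nabla g),\qquad T(p)=p/\sqrt{1+|p|^2}.
\]
A smooth graph with upward unit normal $\mathbf n$ has $H=(\N g)\,\mathbf n$.

Let $\Sigma_n$ be smooth closed embedded surfaces in a fixed bounded set, with
area measures $\mu_n$ and $\W(\Sigma_n)\le\Lambda$. Their areas are bounded
\cite{Sim}. By Allard's compactness theorem \cite{All}, we may pass to a
subsequence with the following properties. The $\Sigma_n$ converge in Hausdorff
distance to a compact set $S$. They converge as varifolds to an integral varifold
with weight $\mu$ and mean curvature $H\in L^2(\mu)$. Finally,
\begin{equation}\label{defect}
 H_n\mu_n\rightharpoonup H\mu,\qquad
 |H_n|^2\mu_n\rightharpoonup|H|^2\mu+\delta
\end{equation}
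for a measure $\delta\ge0$. Simon's monotonicity formula \cite[\S1]{Sim} gives, in
the limit,
\begin{equation}\label{mono}
 \mu(B_\rho(y))\le C\Lambda\rho^2,\qquad
 \rho^{-2}\mu(B_\rho(y))+(|H|^2\mu+\delta)(B_\rho(y))\ge c
 \qquad(y\in S,\ \rho>0).
\end{equation}
Thus $\mu$ has positive lower density at all but finitely many points of $S$, and
$\mu=\theta\,\Ha|_S$ with an integer-valued $\theta\ge1$. Let $m^2$, with $m\ge0$,
be the density of the absolutely continuous part of $\delta$ with respect to
$\Ha|_S$. Writing $\W(\mu)=\frac14\int|H|^2d\mu$, we have
\begin{equation}\label{loss}
 \int_Sm^2\le\delta(\R^3)=4\Big(\lim_n\W(\Sigma_n)-\W(\mu)\Big).
\end{equation}

We use two further results. By Menne's theorem \cite[Theorem 1]{Men}, $S$ is
covered up to a null set by countably many $C^2$ surfaces $M_i$, and $H$ equals
the mean curvature vector of $M_i$ almost everywhere on $S\cap M_i$. By White's
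theorem \cite{Whi}, if boundaries of sets $\omega_n$ converge as varifolds with
locally bounded first variation, and $\omega_n\to\omega$ in $L^1_{\rm loc}$, then
up to a null set the limit has odd multiplicity exactly on the reduced boundary of
$\omega$.

\begin{lem}\label{good}
For $\Ha$-a.e.\ $x\in S$ there are orthonormal coordinates $y=(y',y_3)$ centred at
$x$, a radius $R>0$, and a $C^2$ function $\psi$ with $\psi(0)=0$ and
$\nabla\psi(0)=0$, such that the following hold.
\begin{enumerate}
\item[(i)] Let $A$ be the set of $\xi$ for which $(\xi,\psi(\xi))\in S\cap B_R$ and
$|y_3-\psi(\xi)|\le|y'-\xi|/5$ for all $y\in S\cap B_{2R}$. Then $0\in A$, and $A$
has density one at $0$.
\item[(ii)] $H(x)=(\N\psi)(0)\,e_3$ and $\int_{B_r}|H-H(x)|^2d\mu=o(r^2)$.
\item[(iii)] $\delta(B_r)=\pi r^2m(x)^2+o(r^2)$.
\end{enumerate}
If $S$ is a smooth closed surface, then (i) and (ii) hold for all $x\in S$,
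uniformly in $x$, and $A$ contains a disc of fixed radius about $0$.
\end{lem}

\begin{proof}
Almost every $x$ lies on some $M_i$ whose tangent plane at $x$ is the approximate
tangent plane of $\mu$. If $\delta(\{x\})=0$, then \eqref{mono} gives
$\mu(B_\rho(y))\ge c\rho^2$ for $y\in S$ near $x$ and small $\rho$. Hence
$\dist(y-x,T_xM_i)=o(|y-x|)$ for $y\in S$. It follows that almost every $x$ belongs
to one of the sets
\[
 \{p\in S\cap M_i:\ \dist(y-p,T_pM_i)\le|y-p|/10\ \text{ for all }
 y\in S\cap B_{1/l}(p)\},\qquad i,l\in\mathbb N,
\]
and is a density point of that set in $M_i$. Write $M_i$ near $x$ as the graph of
$\psi$. This gives (i) for small $R$. Properties (ii) and (iii) follow from
Menne's theorem and differentiation of measures. If $S$ is smooth, $H$ agrees
almost everywhere with its smooth mean curvature vector, and the last statement
follows from \eqref{mono}.
\end{proof}

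\section{Conductance analysis}\label{S3}

\begin{definition}
In the coordinates of Lemma~\ref{good}, let $Q_r(x)=\{|y'|<r,\ |y_3|<r\}$. The
conductance of $\Sigma$ in this cylinder is
\[
 \Cond(\Sigma;x,r)=\inf\Big\{\int_{Q_r(x)\setminus\Sigma}|\nabla v|^2:\
 v\in H^1(Q_r(x)\setminus\Sigma),\ v=1\text{ if }y_3>\tfrac r2,\
 v=0\text{ if }y_3<-\tfrac r2\Big\}.
\]
The conductance density of the limit is
\[
 \kappa(x)=\limsup_{r\to0}\limsup_{n\to\infty}\frac{\Cond(\Sigma_n;x,r)}{\pi r^2}.
\]
\end{definition}

A surface without holes has zero conductance. Intact material has conductance
$\pi r$, so perfect bonding corresponds to $\kappa=\infty$.

\subsection{Envelopes of cones}

Let $\Sigma$ be a smooth closed surface that meets a closed ball $B$. For
$s\in[1,2]$, define the $s$-Lipschitz function
\begin{equation}\label{env}
 g_s(\xi)=\max\{y_3-s|y'-\xi|:\ y\in\Sigma\cap B\}.
\end{equation}
Given a disc $U$, let $O_s=\{\xi\in U:(\xi,g_s(\xi))\notin\Sigma\cap B\}$. Where
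$g_s$ has a second-order Taylor expansion, $\N_{ac}g_s$ denotes the pointwise
value of the operator $\N$.

\begin{lem}\label{key}
Let $B'$ be a compact subset of the interior of $B$. Suppose that for all
$\xi\in U$ and $s\in[1,2]$, every maximizer $y$ in \eqref{env} lies in $B'$ and
satisfies $|y'-\xi|\le t_0$. Then:
\begin{enumerate}
\item[(a)] $g_s$ is semiconvex in $U$, and $\N g_s$ is a Radon measure with
$\N g_s\ge\N_{ac}g_s\,d\xi$.
\item[(b)] For a.e.\ $\xi\in U\setminus O_s$ we have
$\N_{ac}g_s(\xi)\ge H\cdot\mathbf n$. Here $H$ is the mean curvature vector of
$\Sigma$ at $(\xi,g_s(\xi))$, and $\mathbf n$ is the upward normal of the graph of
$g_s$.
\item[(c)] $O_2\subset O_s$, $|\nabla g_s|=s$ a.e.\ in $O_s$, and
\begin{equation}\label{abp}
 \int_1^2\int_{O_s}(\N_{ac}g_s)^-\,d\xi\,ds\le7t_0\int_{\Sigma\cap B'}|H|^2 .
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
Let $y$ be a maximizer for $(\xi,s)$. The triangle inequality gives
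$z_3-y_3\le s|z'-y'|$ for all $z\in\Sigma\cap B$. So the tangent plane at $y$ has
slope at most $2$. Near $y$, the surface is therefore the graph of a function $f$
over a disc about $y'$. The radius of this disc and the $C^2$ bound on $f$ depend
only on $\Sigma$, $B$ and $B'$. For small $\zeta$,
\begin{equation}\label{support}
 g_s(\xi+\zeta)\ge g_s(\xi)+f(y'+\zeta)-f(y').
\end{equation}
Thus $g_s$ is semiconvex, and it is twice differentiable almost everywhere by
Alexandrov's theorem. If $g^\epsilon$ are mollifications of $g_s$, the functions
$\N g^\epsilon$ are bounded below and converge almost everywhere to $\N_{ac}g_s$.
Fatou's lemma gives (a). If $\xi\notin O_s$, we may take $y=(\xi,g_s(\xi))$, and
\eqref{support} gives (b). In this case also
$g_2(\xi)\ge y_3=g_s(\xi)\ge g_2(\xi)$, so $\xi\notin O_2$.

Now let $\xi\in O_s$. Then $y'=\xi+te$ with $|e|=1$ and $0<t\le t_0$. Let the
indices $1,2$ denote derivatives along $e,e^\perp$. Maximality gives, at $y'$,
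\begin{equation}\label{max}
 \nabla f=se,\qquad
 \begin{pmatrix}f_{11}&f_{12}\\ f_{12}&f_{22}-s/t\end{pmatrix}\le0 .
\end{equation}
Suppose that $g=g_s$ is twice differentiable at $\xi$. The cone
$y_3-s|y'-\cdot|$ touches $g$ from below there. Hence $\nabla g=se$ and
$g_{11}\ge0$. For every $\ell\in\R$ and small $\epsilon$, we also have
\[
 g(\xi+\epsilon e^\perp)\ge f(y'+\ell\epsilon e^\perp)
 -s\,|te+(\ell-1)\epsilon e^\perp| ,
\]
with equality at $\epsilon=0$. So $g_{22}\ge\ell^2f_{22}-(s/t)(1-\ell)^2$. Choose
$\ell=(1+tf_{22}^-/s)^{-1}$. Since
$\N_{ac}g=(1+s^2)^{-3/2}g_{11}+(1+s^2)^{-1/2}g_{22}$, we obtain
\begin{equation}\label{neg}
 (\N_{ac}g_s)^-(\xi)\le\frac{f_{22}^-}{1+tf_{22}^-/s}.
\end{equation}

The pair $(\xi,s)$ is the image of $(y,t)$ under the map
\[
 \Phi(y,t)=\Big(y'-t\frac{\nabla f(y')}{|\nabla f(y')|},\ |\nabla f(y')|\Big).
\]
This map is smooth on the part of $\Sigma\times\R$ where the slope of $\Sigma$ is
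finite and nonzero. In the variables $(y',t)$ and the basis $e,e^\perp$, its
differential is
\[
 \begin{pmatrix}1&0&-1\\ -tf_{12}/s&1-tf_{22}/s&0\\ f_{11}&f_{12}&0\end{pmatrix}.
\]
At points satisfying \eqref{max}, its Jacobian is therefore
\[
 J=|f_{11}|(1-tf_{22}/s)-tf_{12}^2/s\le|f_{11}|(1+tf_{22}^-/s).
\]
The product of $J$ and the right side of \eqref{neg} is at most
$|f_{11}|f_{22}^-$. If $f_{22}<0$, the two terms of $\N f$ have the same sign, so
\[
 |H|=\frac{|f_{11}|}{(1+s^2)^{3/2}}+\frac{f_{22}^-}{(1+s^2)^{1/2}}
 \ge\frac{2\,(|f_{11}|f_{22}^-)^{1/2}}{1+s^2}.
\]
Thus $|f_{11}|f_{22}^-\le\frac{25}4|H|^2$ in all cases. Apply the area formula to
$\Phi$ on the set of $(y,t)\in(\Sigma\cap B')\times(0,t_0]$ that satisfy
\eqref{max} with $s\in[1,2]$. Since $dy'\le d\Ha$, this gives \eqref{abp}.
\end{proof}

\subsection{The conductance bound}

We need two known elliptic estimates.

\begin{lem}\label{ell}
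Let $g$ and $\psi$ be $2$-Lipschitz, and suppose that $\N g$ and $\N\psi$ are
finite measures on the discs below. Then, at Lebesgue points $\xi$ of $\nabla g$,
\begin{equation}\label{pot}
 |\nabla g(\xi)|\le C_1\int_{\Delta_r(\xi)}\frac{d|\N g|(\zeta)}{|\xi-\zeta|}
 +C_1\avg_{\Delta_r(\xi)}|\nabla g| .
\end{equation}
Moreover, $w=g-\psi$ satisfies
\begin{equation}\label{sta}
 \big(\avg_{\Delta_r}|\nabla w|^{3/2}\big)^{2/3}
 \le C\avg_{\Delta_{2r}}|\nabla w|+Cr^{-1}|\N g-\N\psi|(\Delta_{2r}).
\end{equation}
\end{lem}

\begin{proof}
Modify $T$ for $|p|>2$ so that it becomes uniformly elliptic with linear growth.
Then \eqref{pot} is the case of exponent two and dimension two of
\cite[Theorem 1.1]{KM}; see also \cite{Min}.

Next, $\dv(\mathsf A\nabla w)=\N g-\N\psi$ for a measurable matrix $\mathsf A$
with universal ellipticity bounds. Split $w$ on $\Delta_{2r}$ into the solution
with zero boundary values and a solution of the homogeneous equation.
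Stampacchia's $W^{1,3/2}$ estimate for measure data \cite{Sta} bounds the first
part. Caccioppoli's inequality and the embedding $W^{1,1}\subset L^2$ bound the
second. This gives \eqref{sta}.
\end{proof}

\begin{thm}\label{T1}
Let $\Sigma_n$ be smooth closed embedded surfaces in a bounded subset of $\R^3$,
with bounded Willmore energy, converging as in Section~\ref{S22}. For
$\Ha$-a.e.\ $x\in S$, as $r\to0$,
\begin{equation}\label{main}
 \limsup_{n\to\infty}\Cond(\Sigma_n;x,r)
 \le Cr\Big(\delta(B_{16r}(x))^{1/2}+\delta(B_{16r}(x))\Big)+o(r^2),
\end{equation}
with a universal constant $C$. In particular,
\[
 \kappa\le Cm\quad\Ha\text{-a.e.\ on }S,\qquad\text{where}\quad
 \int_Sm^2\le4\Big(\lim_n\W(\Sigma_n)-\W(\mu)\Big).
\]
If $S$ is a smooth closed surface, then \eqref{main} holds for all $x\in S$,
uniformly in $x$.
\end{thm}

\begin{proof}
Fix $x=0$ as in Lemma~\ref{good}. All radii below are small, and $n$ is large
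depending on the radius. Let $g_{n,s}$ and $g_s$ be the envelopes \eqref{env} of
$\Sigma_n\cap B_R$ and $S\cap B_R$. Let $O_{n,s}$ be the sets associated with
$g_{n,s}$.

\emph{Step 1: location of the maximizers.}
Let $\epsilon_n$ be the Hausdorff distance between $\Sigma_n$ and $S$. Since
$0\in A$, points of $\Sigma_n\cap B_R$ satisfy $|y_3|\le|y'|/5+2\epsilon_n$. Also
$g_{n,s}(\xi)\ge-s|\xi|-3\epsilon_n$. For $\xi\in\Delta_\rho$, a maximizer $y$
therefore satisfies
\[
 |y'-\xi|\le\tfrac15(|y'-\xi|+\rho)+\rho+5\epsilon_n .
\]
So Lemma~\ref{key} applies with $U=\Delta_\rho$, $t_0=2\rho$ and $B'=B_{4\rho}$.
The same bound holds for the maximizers of $g_s$. Hence
$|g_{n,s}-g_s|\le3\epsilon_n$ near $0$. By the definition of $A$, we have
$g_s=\psi$ on $A$. Set
\[
 w_{n,s}=g_{n,s}-\psi,\qquad \sigma_{n,s}=\N g_{n,s}-\N\psi,\qquad
 \lambda_n=\int_1^2|\sigma_{n,s}|\,ds .
\]

\emph{Step 2: a bound on $\lambda_n$.}
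By Lemma~\ref{key}(a), $\sigma_{n,s}^-\le(\N_{ac}g_{n,s}-\N\psi)^-d\xi$. Outside
$O_{n,s}$, Lemma~\ref{key}(b) and Lemma~\ref{good}(ii) bound this density by
\[
 |H_n-H(0)|+|H(0)|\,|\nabla g_{n,s}|+|\N\psi(0)-\N\psi(\xi)| .
\]
On $O_{n,s}$ we have $|\nabla w_{n,s}|\ge1/2$, so there the density is at most
$(\N_{ac}g_{n,s})^-+2|\N\psi||\nabla w_{n,s}|$. The Cauchy--Schwarz inequality and
\eqref{abp} now give
\begin{equation}\label{minus}
\begin{split}
 \int_1^2\sigma_{n,s}^-(\Delta_\rho)\,ds\le{}&
 C\rho\Big(\int_{B_{4\rho}}|H_n-H(0)|^2d\mu_n\Big)^{1/2}
 +C\rho\int_{B_{4\rho}}|H_n|^2d\mu_n\\
 &+C_\psi\int_1^2\!\!\int_{\Delta_\rho}|\nabla w_{n,s}|\,d\xi\,ds+o(\rho^2),
\end{split}
\end{equation}
where the last term is independent of $n$. Write $|\sigma|=\sigma+2\sigma^-$, and
test $\sigma_{n,s}=\dv(T(\nabla g_{n,s})-T(\nabla\psi))$ with a cutoff function.
This yields
\begin{equation}\label{total}
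 |\sigma_{n,s}|(\Delta_\rho)\le\frac C\rho\int_{\Delta_{2\rho}}|\nabla w_{n,s}|
 +2\sigma_{n,s}^-(\Delta_{2\rho}).
\end{equation}
In particular, $\lambda_n$ is bounded on a fixed disc about $0$.

Let $\zeta\ge0$ be a cutoff function supported in that disc. Test $\N g_{n,s}$
with $\zeta(g_{n,s}-g_s)$, which tends to zero uniformly, and integrate in $s$.
Since also $\nabla g_{n,s}\rightharpoonup\nabla g_s$, we get
\[
 \int_1^2\!\!\int\zeta\,\big(T(\nabla g_{n,s})-T(\nabla g_s)\big)\cdot
 \nabla(g_{n,s}-g_s)\,d\xi\,ds\to0 .
\]
The map $T$ is strongly monotone on $\{|p|\le2\}$. So
$\nabla g_{n,s}\to\nabla g_s$ in $L^2(d\xi\,ds)$ near $0$. Define
\begin{gather*}
 \alpha(\rho)=\int_1^2\avg_{\Delta_\rho}|\nabla(g_s-\psi)|\,ds,\qquad
 L(\rho)=\limsup_n\frac{\lambda_n(\Delta_\rho)}{\rho^2},\\
 \beta(\rho)=\frac{\delta(B_{8\rho})^{1/2}+\delta(B_{8\rho})}{\rho}.
\end{gather*}
By \eqref{defect}, $|H_n-H(0)|^2\mu_n\rightharpoonup|H-H(0)|^2\mu+\delta$. Thus
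\eqref{minus}, \eqref{total} and Lemma~\ref{good}(ii) imply
\begin{equation}\label{L}
 L(\rho)\le C\alpha(2\rho)/\rho+C\beta(\rho)+o(1).
\end{equation}

\emph{Step 3: $\alpha(\rho)=o(\rho)$.}
If $S$ is smooth, then $\alpha(\rho)=0$ for small $\rho$. In general,
$\nabla(g_s-\psi)=0$ almost everywhere on $A$. Apply H\"older's inequality on
$\Delta_\rho\setminus A$ and \eqref{sta} to $w_{n,s}$. Then integrate in $s$ and
let $n\to\infty$. We obtain
\[
 \alpha(\rho)\le C\Big(\frac{|\Delta_\rho\setminus A|}{|\Delta_\rho|}\Big)^{1/3}
 \big(\alpha(2\rho)+\rho L(2\rho)\big).
\]
By Lemma~\ref{good}(iii), $\beta$ is bounded near $0$. So \eqref{L} shows that
$q(\rho)=\alpha(\rho)/\rho$ satisfies $q(\rho)\le o(1)\,(q(4\rho)+1)$. Iteration
shows that $q$ is bounded, and then that $q(\rho)\to0$. In both cases,
\begin{equation}\label{L2}
 L(\rho)\le C\beta(\rho)+o(1).
\end{equation}

\emph{Step 4: the capacity of the holes.}
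Consider the Newtonian potential
\[
 U_n(y)=\int_{\Delta_{2r}}\frac{d\lambda_n(\zeta)}{|y-(\zeta,0)|},\qquad y\in\R^3 .
\]
On $O_{n,2}\cap\Delta_r$ we have $|\nabla g_{n,s}|\ge1$ almost everywhere, for
each $s\in[1,2]$. Apply \eqref{pot} and integrate in $s$. The terms involving
$\N\psi$ and $\nabla\psi$ are $O(r)$. The term involving $\nabla w_{n,s}$ has
upper limit at most $4C_1\alpha(2r)$, uniformly in $\xi$. For small $r$ and large
$n$ it follows that
\[
 2C_1U_n(\xi,0)\ge1\qquad\text{for a.e.\ }\xi\in O_{n,2}\cap\Delta_r .
\]
Hence $p_n=\min(1,2C_1U_n)$ has trace $1$ on
$(O_{n,2}\cap\Delta_r)\times\{0\}$. Testing the equation for $U_n$ with $p_n$, and
using Sobolev's inequality, gives
\begin{equation}\label{cap}
 \int_{\R^3}|\nabla p_n|^2+r^{-2}\int_{Q_r}p_n^2\le C\lambda_n(\Delta_{2r}).
\end{equation}

\emph{Step 5: a competitor.}
The function $g_2$ is Lipschitz and equals $\psi$ on a set of density one at $0$.
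So $|g_{n,2}|\le r/4$ on $\Delta_r$ for small $r$ and large $n$. Put
$z=y_3-g_{n,2}(y')$ and define
\[
 v_n(y)=\begin{cases}1-(1-4z/r)^+\,p_n(y',z),&z>0,\\ 0,&z<0.\end{cases}
\]
This function has the required values near the top and bottom of $Q_r$. It is
$H^1$ on each side of the graph of $g_{n,2}$. Its two traces agree over $O_{n,2}$,
and the rest of the graph lies in $\Sigma_n$. Therefore
$v_n\in H^1(Q_r\setminus\Sigma_n)$, and \eqref{cap} gives
$\Cond(\Sigma_n;0,r)\le C\lambda_n(\Delta_{2r})$. Together with \eqref{L2}, this
proves \eqref{main}.

Lemma~\ref{good}(iii) then gives $\kappa\le Cm$. If $S$ is smooth, the proof of
\eqref{main} used only (i) and (ii) of Lemma~\ref{good}, and all error terms are
uniform in $x$.
\end{proof}

\begin{remark}\rm
Theorem~\ref{T1} shows that cavities cannot heal, whatever their limit. Suppose
that $|\omega_n|\to0$, that $\W(\partial\omega_n)$ is bounded, and that
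$\mu\neq0$. Choose $x$ and $r$ with $Q_r(x)\subset D$ and
$\limsup_n\Cond(\partial\omega_n;x,r)<\pi r$. Nearly optimal competitors $v_n$
with values in $[0,1]$ converge, along a subsequence, to some $v$. This $v$ is not
in $H^1_{\rm loc}(Q_r(x))$, since otherwise its energy would be at least $\pi r$.
Hence the $\Gamma$-limit of $F_{\Omega_n}$ is finite at a field
$\zeta ve_1\notin H^1(D)$, for a suitable cutoff $\zeta$.
\end{remark}

\section{Asymptotic analysis of collapsing cavities}\label{S4}

Let $M\subset D_0$ be a smooth closed embedded surface with unit normal $\nu$. We
say that cavities $\omega_n$ \emph{collapse onto} $M$ if
$\overline{\omega_n}\to M$ in Hausdorff distance. Then
$\Sigma_n=\partial\omega_n$ also converges to $S=M$. If the Willmore energies are
bounded, White's theorem shows that $\theta$ is even. Hence $\theta\ge2$, and
\eqref{loss} gives
\begin{equation}\label{loss2}
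 \int_Mm^2\le4\Big(\lim_n\W(\partial\omega_n)-2\W(M)\Big).
\end{equation}
Write $\Omega_n=D\setminus\overline{\omega_n}$, $X=V(D\setminus M)$ and
$a=a_{D\setminus M}$. By Korn's inequality, $X\subset H^1(D\setminus M;\R^3)$. The
jump $[u]=u^+-u^-$ belongs to $H^{1/2}(M;\R^3)$, which embeds in $L^4(M;\R^3)$.
So $\int_Mm|[u]|^2$ is continuous on $X$.

\begin{thm}\label{T2}
Let cavities $\omega_n$ with bounded Willmore energy collapse onto a smooth closed
surface $M$. Along a subsequence, $F_{\Omega_n}$ $\Gamma$-converges to the
functional
\[
 F(u)=a(u,u)+b([u],[u])\ \text{ for }u\in X,\qquad F(u)=+\infty\ \text{ otherwise}.
\]
Here $b$ is a symmetric bilinear form on $H^{1/2}(M;\R^3)$ such that
\begin{equation}\label{b}
 0\le b(\varphi,\varphi)\le C|\mathbb C|\int_Mm|\varphi|^2 ,
\end{equation}
and $m$ satisfies \eqref{loss2}. In particular, $b=0$ if
$\W(\partial\omega_n)\to2\W(M)$.

Suppose in addition that $F(v)>0$ for all $v\in X\setminus\{0\}$. Then every
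sequence of states of $\Omega_n$ has a subsequence converging in measure to some
$u\in X$, and
\begin{equation}\label{limit}
 a(u,v)+b([u],[v])+\int_{\Gamma_C}j^0(u_\tau;v_\tau)\ge\int_{\Gamma_N}g_N\cdot v
 \qquad\forall\,v\in X .
\end{equation}
\end{thm}

\begin{proof}
Take a subsequence as in Section~\ref{S22} for which a $\Gamma$-limit $F$ exists.
Let $N_t$ be the closed $t$-neighbourhood of $M$. Fix $t_1$ so small that
$N_{t_1}\subset D$ is a tubular neighbourhood. By Korn's inequality, a sequence
with bounded energy that converges in measure converges weakly in
$H^1(D\setminus N_t)$ for each $t\le t_1$. Thus $F=+\infty$ outside $X$, and
$F(u)\ge a(u,u)$ on $X$.

\emph{Upper bound.}
Let $u\in X$ have a smooth jump $\varphi$. Extend $\varphi$ smoothly, with support
in the interior of $N_{t_1}$. Let $\chi$ be the indicator function of the positive
side of $M$ in $N_{t_1}$. Then $u-\varphi\chi\in H^1(D)$.

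For small $r$, take a maximal $r/4$-separated set $\{x_i\}\subset M$. The
cylinders $Q_i=Q_r(x_i)$, oriented by $\nu(x_i)$, have bounded overlap. Choose
$\zeta_i\in C_c^\infty(Q_i)$ with $0\le\zeta_i\le1$, $|\nabla\zeta_i|\le C/r$ and
$\sum_i\zeta_i=1$ on $N_{r/8}$. Let $v_{n,i}$ be competitors with values in
$[0,1]$ whose energies exceed $\Cond(\Sigma_n;x_i,r)$ by at most $1/n$. Put
\[
 u_n=u+\varphi\sum_i\zeta_i(v_{n,i}-\chi),\qquad
 c_i=\limsup_n\Cond(\Sigma_n;x_i,r).
\]
The jumps across $M$ cancel. So $u_n\in H^1(D\setminus\Sigma_n)$, and $u_n=u$
outside $N_{2r}$. Since $\Sigma_n\to M$, integration along segments parallel to
the axis of $Q_i$ gives $\limsup_n\int_{Q_i}|v_{n,i}-\chi|^2\le Cr^2c_i$.
Therefore
\begin{equation}\label{sum}
 \limsup_n\int_{\Omega_n\setminus M}|\nabla(u_n-u)|^2
 \le C\sum_i\big(|\varphi(x_i)|^2+C_\varphi r\big)c_i .
\end{equation}

The functions $m_r(x)=r^{-1}\delta(B_{17r}(x))^{1/2}$ are bounded in $L^2(M)$ by
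Fubini's theorem. They converge almost everywhere to $17\sqrt\pi\,m$, hence also
in $L^1(M)$. The uniform version of \eqref{main} gives
\[
 c_i\le C\int_{M\cap B_{r/10}(x_i)}m_r+Cr\,\delta(B_{16r}(x_i))+o(r^2).
\]
There are $O(r^{-2})$ indices, so the last two terms have sum $o(1)$. As $r\to0$,
the right side of \eqref{sum} thus has upper limit at most
$C\int_Mm|\varphi|^2$. The mixed term in the energy tends to zero, because
$\|\eps(u)\|_{L^2(N_{2r}\setminus M)}\to0$. Letting $r=r_n\to0$ slowly, we obtain
\[
 F(u)\le a(u,u)+C|\mathbb C|\int_Mm|[u]|^2 .
\]
This extends to all $u\in X$ by density and lower semicontinuity. The nonnegative
quadratic form $F-a$ vanishes on fields with zero jump. It therefore depends only
on the jump, which proves \eqref{b}.

\emph{States.}
Let $u_n$ now be states, and put $\ell_n=\|u_n\|_{L^2(D\setminus N_{t_1})}$.
Korn's inequality gives
\[
 \|u_n\|_{H^1(D\setminus N_t)}\le C_t\big(F_{\Omega_n}(u_n)^{1/2}+\ell_n\big)
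\]
for $t\le t_1$ and large $n$. Taking $v=-u_n$ in \eqref{hvi}, we deduce that
$F_{\Omega_n}(u_n)=O(1+\ell_n)$. If $\ell_n\to\infty$ along a subsequence, then
$u_n/\ell_n$ has a nonzero limit point $v$ with $F(v)=0$. This is excluded by
assumption. So a subsequence of $u_n$ converges in measure to some $u\in X$, and
its traces converge in $L^2(\partial D)$.

Fix $v\in X$ and $t>0$. Let $w_n$ be a recovery sequence for $u+tv$. Testing
\eqref{hvi} with $w_n-u_n$ gives
\[
 \tfrac12F_{\Omega_n}(w_n)-\tfrac12F_{\Omega_n}(u_n)
 +\int_{\Gamma_C}j^0\big(u_{n,\tau};(w_n-u_n)_\tau\big)
 \ge\int_{\Gamma_N}g_N\cdot(w_n-u_n).
\]
The function $j^0$ is upper semicontinuous, and
$|j^0(p;q)|\le{\rm Lip}(j)|q|$. Fatou's lemma and the $\Gamma$-liminf inequality
yield
\[
 \tfrac12F(u+tv)-\tfrac12F(u)+t\int_{\Gamma_C}j^0(u_\tau;v_\tau)
 \ge t\int_{\Gamma_N}g_N\cdot v .
\]
Divide by $t$ and let $t\to0$ to obtain \eqref{limit}.
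\end{proof}

\section{Spring interfaces generated by catenoidal necks}\label{S5}

\subsection{The cell problem}

For a unit vector $\nu$, write points of $\R^3$ as $Y=\xi+z\nu$ with
$\xi\perp\nu$. Let $G=\{|\xi|<\cosh z\}$ be the inside of the catenoid. For
$\varphi\in\R^3$, define
\begin{equation}\label{cell}
 K(\nu)\varphi\cdot\varphi=\inf_v\int_G\mathbb C\eps(v):\eps(v).
\end{equation}
The infimum is over fields that are $H^1$ on bounded parts of $G$ and that,
outside some ball $B_L$, equal $\varphi$ for $z>0$ and $0$ for $z<0$. For fixed
large $L$, the minimizer is linear in $\varphi$. Letting $L\to\infty$, we see that
\eqref{cell} defines a symmetric matrix. By isotropy it depends continuously on
$\nu$.

\begin{lem}
The matrix $K(\nu)$ is positive definite.
\end{lem}

\begin{proof}
The sets $G^\pm=G\cap\{\pm z>1\}$ are Lipschitz epigraphs. Korn's inequality
\cite{Nit} and Sobolev's inequality on them give
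\[
 \|v-\varphi\|_{L^6(G^+)}+\|v\|_{L^6(G^-)}\le C\|\eps(v)\|_{L^2(G)} .
\]
In $L^2(G\cap B_3)$, the field $v$ lies within $C\|\eps(v)\|_{L^2(G)}$ of a single
rigid motion. This motion is close to $0$ on $G^-\cap B_3$ and close to $\varphi$
on $G^+\cap B_3$. Hence $|\varphi|\le C\|\eps(v)\|_{L^2(G)}$.
\end{proof}

\subsection{Construction of the cavities}

\begin{thm}\label{T3}
Let $M\subset D_0$ be a smooth closed surface, and let $0\le k\in L^2(M)$. There
are cavities $\omega_n$ collapsing onto $M$ such that $F_{\Omega_n}$
$\Gamma$-converges to
\begin{equation}\label{Fk}
 F_k(u)=a(u,u)+\int_Mk\,K(\nu)[u]\cdot[u]\quad(u\in X),\qquad
 F_k(u)=+\infty\quad(u\notin X),
\end{equation}
and
\begin{equation}\label{cost}
 \Ha(\partial\omega_n)\to2\Ha(M),\qquad
 \limsup_n\W(\partial\omega_n)\le2\W(M)+C\int_Mk^2 .
\end{equation}
If $k$ is bounded, the mean curvatures can be taken uniformly bounded. Conversely,
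every sequence collapsing onto $M$ with $\Gamma$-limit $F_k$ satisfies
\[
 \liminf_n\W(\partial\omega_n)\ge2\W(M)+c_{\mathbb C}\int_Mk^2 ,
\]
where $c_{\mathbb C}>0$ depends only on $\mathbb C$.
\end{thm}

\begin{proof}
For the converse, pass to a subsequence attaining the lower limit, which we may
assume finite. Then \eqref{b} gives $k\le C_{\mathbb C}m$ almost everywhere, and
\eqref{loss2} applies. We turn to the construction.

\emph{Step 1: one neck.}
Fix a smooth nonincreasing function $\chi$ equal to $1$ on $[0,\frac12]$ and to
$0$ on $[\frac34,\infty)$. For $0<d\ll r$, set
\[
 w(\rho)=\int_d^\rho\frac{d\,\chi(t/r)}{\sqrt{t^2-d^2\chi(t/r)^2}}\,{\rm d}t,
 \qquad\rho\ge d .
\]
The model cavity is $\{|\xi|>d,\ |z|<w(|\xi|)\}$. For $|\xi|\le r/2$, its boundary
is the catenoid of waist radius $d$. For $|\xi|\ge3r/4$, its boundary is the pair
of planes $z=\pm h(d,r)$, where $h(d,r)=w(r)\le d\operatorname{arccosh}(r/d)$.
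Since $\rho w'/\sqrt{1+w'^2}=d\,\chi(\rho/r)$, the boundary satisfies
\begin{equation}\label{model}
 |H|\le Cd/r^2,\qquad |{\rm II}|\le Cd/\rho^2,\qquad |z|\le\rho=|\xi| ,
\end{equation}
where ${\rm II}$ is its second fundamental form. Its tangent plane makes an angle
at most $Cd/\rho$ with the horizontal.

\emph{Step 2: distribution of the necks.}
Approximate $k$ in $L^2$ by finite sums $\sum_lk_l1_{P_l}$, with constants $k_l>0$
and disjoint compact sets $P_l\subset M$. Fix one such sum. For small $h$, choose
$r_l$ and $d_l=30k_lr_l^2$ so that $h(d_l,r_l)=h$. This is possible by continuity,
with $r_l\to0$ and $h/r_l\to0$ as $h\to0$.

Take a maximal $3r_l$-separated subset of $P_l$, and give each of its points the
mass $d_l$. The geodesic discs of radius $3r_l$ about these points cover $P_l$ and
have area less than $30r_l^2$. Every weak limit of the point masses therefore
dominates $k_l\Ha|_{P_l}$. By discarding points in the cells of increasingly fine
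partitions, we can make them converge to $k_l\Ha|_{P_l}$.

A diagonal choice now gives, for each $n$, a height $h_n$ and disjoint geodesic
discs $E_i\subset M$ with centres $x_i$, radii $r_i$ and masses $d_i$. They
satisfy $h(d_i,r_i)=h_n$ and
\begin{equation}\label{dist}
 \sum_id_i\phi(x_i)\to\int_Mk\phi\quad(\phi\in C(M)),\qquad
 \limsup_n\sum_i\frac{d_i^2}{r_i^2}\le30\int_Mk^2,\qquad
 \max_i\Big(r_i+\frac{d_i+h_n}{r_i}\Big)\to0 .
\end{equation}

Put $r_i'=\sqrt{d_ir_i}$, so that $d_i\ll r_i'\ll r_i$. For
$Y=\xi+z\nu(x_i)$, define
\[
 \Psi_i(Y)=\begin{cases}x_i+Y,&|Y|\le r_i',\\
 \exp_{x_i}\xi+z\,\nu(\exp_{x_i}\xi),&|Y|\ge2r_i',\end{cases}
\]
and interpolate with a cutoff at scale $r_i'$. The two maps differ by $O(|Y|^2)$.
So $D\Psi_i=I+O(|Y|)$ and $D^2\Psi_i=O(1)$, with constants depending on $M$. Over
$E_i$, let $\omega_n$ be the image of the model cavity under $\Psi_i$. Elsewhere,
let it be the layer $\{\dist(\cdot,M)<h_n\}$. These are smooth cavities, and they
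collapse onto $M$.

\emph{Step 3: Willmore energy.}
Under $\Psi_i$, the mean curvature vector changes by the normal part of the
tangential trace of $D^2\Psi_i$, up to an error $O(|Y|(1+|{\rm II}|))$. For the
second map in the definition of $\Psi_i$, the horizontal trace at $Y=0$ is the
mean curvature vector $H_M(x_i)$ of $M$. Extend $H_M$ smoothly off $M$. By
\eqref{model},
\[
 |H_n-H_M|\le Cd_i/r_i^2+C_M(r_i+d_i/r_i')\qquad\text{where }|Y|\ge2r_i'.
\]
Where $|Y|\le2r_i'$, we have $|H_n|\le C_M$, on a set of area
$O(r_i'^2)=o(r_i^2)$. Away from the discs, $|H_n-H_M|\le C_Mh_n$. So \eqref{dist}
gives
\[
 \limsup_n\int|H_n-H_M|^2d\mu_n\le C\int_Mk^2 .
\]
The surfaces converge as varifolds to $M$ with multiplicity two. Expanding the
square and using \eqref{defect} proves \eqref{cost}. If $k$ is bounded, we take
$k_l\le\|k\|_\infty$, and then $H_n$ is uniformly bounded.

\emph{Step 4: recovery sequences.}
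Let $B_i=B_{r_i'}(x_i)$. In this ball, $\Omega_n$ coincides with $x_i+d_iG$, where
$G$ has axis $\nu(x_i)$. By density, we may assume that near $M$ the two sides of
$u\in X$ extend to smooth fields $u^\pm$.

Fix $L$, and write the minimizer of \eqref{cell} in $B_L$ as
$\Theta_i(Y)\varphi$. Set
\[
 u_n=u^-+\Theta_i\big((\cdot-x_i)/d_i\big)(u^+-u^-)
 \qquad\text{in }\Omega_n\cap B_{Ld_i}(x_i).
\]
Outside these balls, set $u_n=u^\pm$ on the two sides of the cavity near $M$, and
$u_n=u$ elsewhere. Then $u_n\to u$ in measure, and the energy outside the balls
tends to $a(u,u)$. By scaling, the $i$th ball contributes $d_i$ times the energy
of $\Theta_i[u](x_i)$, up to $o(d_i)$. Use \eqref{dist} and then let
$L\to\infty$. This proves the $\Gamma$-limsup inequality.

\emph{Step 5: lower bound.}
Let $u_n\to u$ in measure with bounded energy. As before, $u\in X$. Remove from
$\Omega_n$ the waists $x_i+d_i(G\cap\{|z|\le1\})$. Near $M$ there remain two sets
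$\Omega_n^\pm$, which are uniformly Lipschitz epigraphs in fixed charts. Korn's
inequality holds on them with uniform constants \cite{Nit}. On the waists we use
the scale invariant inequality
\[
 \int_{G\cap B_3}|\nabla v|^2\le C\int_{G\cap B_3}|\eps(v)|^2
 +C\int_{G^+\cap B_3}|\nabla v|^2 .
\]
It follows that $\|\nabla u_n\|_{L^2(\Omega_n)}$ is bounded.

Let $u_i^\pm$ be the mean of $u_n$ over $\Omega_n^\pm\cap B_i$, and let
$J_i=u_i^+-u_i^-$. After rescaling, these sets are uniformly Lipschitz. So Hardy's
inequality gives
\[
 \int_{\Omega_n^\pm\cap B_i}\frac{|u_n-u_i^\pm|^2}{|y-x_i|^2}
 \le C\int_{\Omega_n\cap B_i}|\nabla u_n|^2 .
\]
Let $\zeta_i$ be the logarithmic cutoff equal to $1$ on $B_{3d_i}(x_i)$ and to $0$
outside $B_i$. Consider the field equal to $u_n$ on the waist and to
$u_i^\pm+\zeta_i(u_n-u_i^\pm)$ on the two sides. After subtracting $u_i^-$ and
rescaling, it is admissible in \eqref{cell} with $\varphi=J_i$. Hence
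\begin{equation}\label{low}
 \Big(\sum_id_iK(\nu(x_i))J_i\cdot J_i\Big)^{1/2}
 \le\Big(\sum_i\int_{\Omega_n\cap B_i}\mathbb C\eps(u_n):\eps(u_n)\Big)^{1/2}
 +\frac{C_{\mathbb C}\|\nabla u_n\|_{L^2(\Omega_n)}}{\min_i\log(r_i'/3d_i)} .
\end{equation}
The last term tends to zero.

Let $\tilde u_n^\pm(x)=u_n(x\pm2h_n\nu(x))$ for $x\in M$. The gradient bound gives
$\tilde u_n^\pm\to u^\pm$ in $L^2(M)$. Consider the disjoint sets
$Z_i^\pm=\Omega_n^\pm\cap\Psi_i(\{|\xi|<r_i,\ |z|<r_i\})$. The Sobolev and trace
inequalities on them give
\[
 |u_i^\pm-\avg_{E_i}\tilde u_n^\pm|\le C(r_i')^{-1/2}\|\nabla u_n\|_{L^2(Z_i^\pm)} .
\]
Multiplied by $d_i$ and summed, these errors tend to zero, because
$\sum_id_i^2/r_i'\to0$. By \eqref{dist}, the functions
$\sum_id_i1_{E_i}/\Ha(E_i)$ converge weakly to $k$ in $L^2(M)$. Therefore
\[
 \sum_id_iJ_i\cdot\phi(x_i)\to\int_Mk[u]\cdot\phi\qquad(\phi\in C(M;\R^3)).
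\]
Use $KJ\cdot J\ge2KJ\cdot\phi-K\phi\cdot\phi$, and let $\phi\to[u]$ in $L^4(M)$.
By \eqref{low}, the energy in the balls $B_i$ has lower limit at least
$\int_MkK(\nu)[u]\cdot[u]$. The energy outside them has lower limit at least
$a(u,u)$. This proves the $\Gamma$-liminf inequality.
\end{proof}

\begin{remark}\rm
The $\Gamma$-convergence proofs in Theorems~\ref{T2} and \ref{T3} apply also to
the scalar Dirichlet integral, with $K$ a positive number. In that case the
interface term has the form $\int_M[u]^2d\varrho$ for a capacitary measure
$\varrho$ \cite[Theorem 3.4]{DFZ}. So the measures that can be reached under a
Willmore bound are exactly $\varrho=k\Ha|_M$ with $0\le k\in L^2(M)$. In
elasticity, we do not claim that the form $b$ of Theorem~\ref{T2} is always local.
\end{remark}

\section{Topology optimization with Willmore regularization}\label{S6}

Below $8\pi$ no interface term appears. This follows from known results, as shown
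in the appendix.

\begin{prop}\label{P}
Let $\omega_n$ be cavities with $\W(\partial\omega_n)\le\Lambda<8\pi$. Then there
is an open set $\Omega$ such that, along a subsequence,
$1_{\Omega_n}\to1_\Omega$ in $L^1(D)$ and $F_{\Omega_n}$ $\Gamma$-converges to
$F_\Omega$.
\end{prop}

Above $8\pi$ the situation changes. For a target $u_0$, consider the tracking cost
\[
 J(\Omega,u)=\int_\Omega\min\{1,|u-u_0|^2\}+|D\setminus\Omega| .
\]

\begin{thm}\label{T4}
Let $g_N\neq0$ and $\Lambda>8\pi$. There is a target $u_0\in L^2(D;\R^3)$ with the
following properties.
\begin{enumerate}
\item[(a)] The infimum of $J$ over cavities with $\W(\partial\omega)\le\Lambda$
and their states is zero. However, $J(\Omega,u)>0$ for every open set $\Omega$
with $D\setminus\overline{D_0}\subset\Omega\subset D$ and every state $u$ of
$\Omega$. This includes sets with arbitrary cracks.
\item[(b)] For all $\eta,\gamma>0$, there is a continuous increasing function
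$\Phi$ with $\Phi(0)=0$ such that
\[
 \Phi(J(\Omega,u))+\eta\big(\W(\partial\omega)+\gamma\Ha(\partial\omega)\big)
\]
has no minimum over cavities and their states. Along every minimizing sequence,
$J\to0$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $M$ be the boundary of a ball $B\subset D_0$, so that $2\W(M)=8\pi$. Apply
Theorem~\ref{T3} with a constant $k>0$ so small that
$\W(\partial\omega_n)\le\Lambda$ for large $n$. The designs $\Omega_n$ are
connected and Lipschitz, so they have states $u_n$. If $F_k(v)=0$, then $v$ is
rigid on each side of $M$, has no jump, and vanishes on $\Gamma_D$; hence $v=0$.
By Theorem~\ref{T2}, a subsequence of $u_n$ converges in measure to a solution
$u_0$ of \eqref{limit}, with $b$ given by \eqref{Fk}. Thus
$J(\Omega_n,u_n)\to0$.

We claim that $[u_0]\neq0$. Suppose otherwise. Testing \eqref{limit} with
$\pm u_01_B$ shows that $u_0$ is rigid in $B$. Also $u_0\in H^1(D)$ solves the
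Lam\'e system in $D$, so it is analytic. It is therefore rigid in $D$, and it
vanishes because of the condition on $\Gamma_D$. Testing with fields whose trace
is supported in $\Gamma_N$ gives $g_N=0$, a contradiction.

Suppose now that $J(\Omega,u)=0$. Then $|D\setminus\Omega|=0$ and $u=u_0$ almost
everywhere. Take $\zeta\in C_c^\infty(D)$ equal to $1$ near $M$. Testing
\eqref{hvi} with $\pm\zeta u$ gives $a(u_0,\zeta u_0)=0$. Testing \eqref{limit}
with $\pm\zeta u_0$ gives
\[
 a(u_0,\zeta u_0)=-\int_MkK(\nu)[u_0]\cdot[u_0]<0 .
\]
This contradiction proves (a).

For (b), let $\mathcal G(t)$ be the infimum of \eqref{reg} over cavities having a
state with $J\le t$. This function is nonincreasing. By \eqref{cost}, its limit
$\mathcal G_0$ as $t\to0$ is finite. Choose a continuous increasing $\Phi$ with
$\Phi(0)=0$ and
\[
 \Phi(t)\ge t+\eta\,(\mathcal G_0-\mathcal G(t))\qquad(t>0).
\]
The penalized cost is then at least $\eta\mathcal G_0+J$. Its infimum is
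$\eta\mathcal G_0$, as one sees from nearly optimal cavities for $\mathcal G(t)$
with $t\to0$. Since $J>0$ always, (b) follows.
\end{proof}

\begin{remark}\rm
Spring interfaces also occur for the phase field model of \cite{TFZ}. Take the
stiffness to be $(\rho(\phi)+k_{\min})\mathbb C$, with $\rho\ge0$ continuous,
$\rho(-1)=0$ and $\rho(1)=1$. For each design $\Omega_n$ in the preceding proof,
there are phase fields $\phi_\epsilon\to2\cdot1_{\Omega_n}-1$ with values in
$[-1,1]$, whose diffuse Willmore energy and area converge to fixed multiples of
the sharp ones \cite{BP}. Let first $\epsilon\to0$ and then $k_{\min}\to0$. Along
subsequences, their states converge on $\Omega_n$ to a state of $\Omega_n$. A
diagonal sequence therefore has bounded regularization term, while its states
converge to a solution of \eqref{limit} with nonzero spring traction.
\end{remark}

\section{Conclusions}\label{S7}

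In three dimensions, a Willmore bound leaves room for homogenization along
surfaces, but the resulting conductance is paid for in $L^2$ by lost bending
energy. For cavities collapsing onto a smooth closed surface, this gives the
Willmore cost of a spring interface up to constants. It also identifies $8\pi$ as
the level above which the traction-free model is no longer preserved under limits.

Several questions remain open. We have not treated the level $8\pi$ itself, nor
identified the elastic $\Gamma$-limit on singular limit surfaces. The upper bound
has been proved only for sharp interfaces. Finally, the nonexistence result
concerns tracking costs and makes no claim about compliance.

\appendix
\section{Designs with Willmore energy below $8\pi$}

We prove Proposition~\ref{P}. Stronger regularity results for varifolds in this
energy range are due to Rupp and Scharrer \cite{RSc}.

Every closed surface has $\W\ge4\pi$, so $\Sigma_n=\partial\omega_n$ is connected.
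Pass to a subsequence as in Section~\ref{S22} for which $\omega_n\to\omega$ in
$L^1$. The set $S$ is connected and has zero volume, and $1_\omega$ is locally
constant outside $S$. Let $\Omega$ be the union of the components of
$D\setminus S$ on which $1_\omega=0$. Then $1_{\Omega_n}\to1_\Omega$ in $L^1(D)$.
Each compact subset of $\Omega$ lies in $\Omega_n$ for large $n$, which gives the
$\Gamma$-liminf inequality.

It remains to show that each $u\in V(\Omega)$ extends to some
$\tilde u\in H^1(D)$. Indeed, the field equal to $\tilde u$ on $\Omega_n$ and to
$u$ elsewhere is then a recovery sequence. If $\mu=0$, then $S$ is a point by
\eqref{mono}, and the extension property is clear.

Suppose that $\mu\neq0$. Then $S$ is the support of $\mu$, again by \eqref{mono}
and connectedness. By the Li--Yau inequality for varifolds \cite[Appendix]{KS},
the density of $\mu$ is at most $\Lambda/4\pi<2$ at every point. By White's
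theorem, $\mu$ is therefore the perimeter measure of $\omega$. In the same way,
each tangent cone is the boundary of a set, with multiplicity one. Such a cone is
stationary, so it is the cone over a geodesic network \cite{AA}. The number of
arcs at a vertex is even, since the cone is a boundary. It is less than four,
since the density is less than two. Hence the cone is a plane, and $\mu$ has
density one at every point of $S$.

Now rescale about arbitrary points $x_l\in S$ at scales $r_l\to0$. By the
monotonicity formula, any limit is a stationary integral varifold through the
origin with density ratios at most one. It is therefore a plane of multiplicity
one. The supports converge locally in Hausdorff distance by the lower density
bound. The rescaled sets $\omega$ converge to a half-space by White's theorem.
Thus $\Omega$ is Reifenberg flat along $S$, with arbitrarily small constant at
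small scales.

Sufficiently flat Reifenberg domains are Jones domains \cite{LMS}. On such
domains Korn's inequality holds \cite{DuM} and $H^1$ functions extend \cite{Jon}.
This gives the required extension and completes the proof. \qed

\end{document}
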